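\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Le}{Lemma}
\newtheorem{Co}{Corollary}
\newtheorem{Pro}{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tilde d}
\newcommand{\tc}{\tilde c}

\begin{document}
\begin{frontmatter}
\title{Optimal error estimate for clique expansion of hypergraph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how accurately the $\ell^q$ clique expansion of Fukao, Ikeda and Uchida approximates the hypergraph $p$-Laplacian, where $p>1$ and $q\ge2$.
We consider the largest error of the resolvent in the maximum norm over all weighted hypergraphs with $N\ge4$ vertices and hyperedges of size at most $r$ ($3\le r\le N$), all resolvent parameters, and all data in $[0,1]^N$.
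We find this error for every $(N,r,q)$, up to a factor depending only on $p$.
Its order is $\min\{1,(\log N\log r/q)^{1/2}\}$ for $q\le N$ and $(N/q)(1+\log(q/N^2))$ for $q\ge N^2$.
It tends to zero exactly when $q/(\log N\log r)\to\infty$.
For $p=2$, the same results hold for the heat equation, uniformly in time.
In the appendix, we show that for $r=3$ and $q\le N^2$ no symmetric, translation invariant, convex smoothing of the hyperedge energies with $q$-Lipschitz gradient has a resolvent error of smaller order.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Definition and Background of Clique Expansion}

A \emph{weighted hypergraph} $G=(V,E,w)$ consists of
\begin{itemize}
\item the vertex set $V=\{1,\ldots,N\}$,
\item a family $E$ of subsets of $V$, each having at least two elements,
\item weights $w:E\to(0,\infty)$.
\end{itemize}
We do not assume connectedness. The \emph{rank} of $G$ is $\max_{e\in E}\#e$, and its maximal degree is $d_G:=\max_i\sum_{e\ni i}w(e)$. Throughout, $p>1$ is fixed, and $c,C$ denote positive constants depending only on $p$. Put
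\[
f_e(x):=\max_{i,j\in e}|x_i-x_j|,\qquad
\varphi(x):=\frac1p\sum_{e\in E}w(e)f_e(x)^p .
\]
The subdifferential $\partial\varphi$ is the \emph{hypergraph $p$-Laplacian} (see \cite{Hein,Yoshida,IU}). Its resolvent and its heat equation are used in learning and clustering on networks; see, e.g., \cite{TMIY,Ameranis}.

This operator is multivalued. In order to treat an optimal control problem, Fukao, Ikeda and Uchida \cite{FIU} replaced $\varphi$ with the differentiable function
\[
\varphi_q(x):=\frac1p\sum_{e\in E}w(e)f_{e,q}(x)^p,\qquad
f_{e,q}(x):=\Big(\sum_{i,j\in e,\ i<j}|x_i-x_j|^q\Big)^{1/q},
\]
and called $D\varphi_q$ the \emph{clique expansion} of $\partial\varphi$. If the rank is at most $r$, then $\varphi\le\varphi_q\le\binom r2^{p/q}\varphi$. Hence the energies are close as soon as $q$ is large compared with $\log r$, whatever $N$ is.

\subsection{Setting of Problem and Previous Studies}

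For $\lambda>0$, let
\[
R^\lambda:=(\mathrm{id}+\lambda\partial\varphi)^{-1},\qquad
R^\lambda_q:=(\mathrm{id}+\lambda D\varphi_q)^{-1}.
\]
Let $S(t)x_0$ and $S_q(t)x_0$ be the solutions to $x'+\partial\varphi(x)\ni0$ and $y'+D\varphi_q(y)=0$ starting from $x_0$. They exist and are unique by \cite{Brezis}. The convergence of solutions as $q\to\infty$ is shown without a rate in \cite[Theorem 1]{FIU}. For the resolvent, \cite[Theorem 8]{FIU} gives the Euclidean estimate
\begin{equation}\label{old}
\|R^\lambda_qx_0-R^\lambda x_0\|^2\le\lambda\kappa_{G,p}\Big(\tbinom r2^{p/q}-1\Big)\|x_0\|^p,
\end{equation}
where $\kappa_{G,p}$ is any constant such that $\varphi(x)\le\kappa_{G,p}\|x\|^p$ and $\|\eta\|\le\kappa_{G,p}\|x\|^{p-1}$ for $\eta\in\partial\varphi(x)$. The appendix of \cite{FIU} points to the usefulness of accurate rates for the resolvent.

We ask how large $q$ must be for the value at \emph{every} vertex to be accurate. Even for $p=2$, $\lambda=1$ and bounded degree, \eqref{old} guarantees this for data in $[0,1]^N$ only when $q\gg N\log r$.

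The loss in function values caused by smoothing a maximum is known up to a constant factor; see \cite{SG} and the references there. The minimizers of a fixed linear program under an exponential penalty are studied in \cite{CSM}. Algorithms for the resolvent itself are given in \cite{Ameranis,Yoshida2}. To our knowledge, the dependence on $N$ of the error of the clique expansion has not been determined.

\subsection{Optimal Order of Error}

Henceforth $N\ge4$, $3\le r\le N$ and $q\ge2$. Set $\rho:=N/\sqrt q$ and
\begin{equation}\label{omega}
\omega=\omega(N,r,q):=
\begin{cases}
\displaystyle \frac Nq\Big(1+\log\frac1\rho\Big)&\text{if }\rho\le1,\\[4mm]
\displaystyle \min\bigg\{1,\sqrt{\frac{(1+\log\rho)(1+\log\min\{r,\rho\})}{q}}\bigg\}&\text{if }\rho>1.
\end{cases}
\end{equation}
Our main result (Theorems \ref{upper} and \ref{lower}) is
\begin{equation}\label{main}
c\,\omega\le\sup_{G,\ \lambda>0,\ x_0\in[0,1]^N}\|R^\lambda_qx_0-R^\lambda x_0\|_\infty\le C\omega,
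\end{equation}
where $G$ ranges over the weighted hypergraphs with $N$ vertices and rank at most $r$. For $p=2$, the same holds for $\sup_{t\ge0}\|S_q(t)x_0-S(t)x_0\|_\infty$. For $p\ne2$, the lower bound for the heat equation remains valid, but our upper bound on $[0,T]$ has the additional factor $1+|p-2|d_GT$.

Thus $q\gg\log N\log r$ is necessary and sufficient for uniform convergence of the resolvents. The rate $q^{-1/2}$ cannot be improved while $q\le N^2$, whereas the order for fixed $N$ and $q\to\infty$ is $(\log q)/q$.

In Section 2, we prove an inequality between $D\varphi_q$ and $\partial\varphi$ which holds hyperedge by hyperedge, and we construct test vectors for it. Section 3 derives the upper bound, and Section 4 gives the extremal examples. The appendix treats other smoothings and the sharpness of \eqref{old}.

We borrow several general ideas. The convex change of the unknown in Section 2.2 is familiar from the theory of viscosity solutions \cite{CIL}. The use of a polyhedron whose normals are adapted to the dynamics is inspired by \cite{DI}, and the tight set argument in Section 2.3 is standard for submodular polyhedra \cite{Fujishige}. The iteration over level sets follows De Giorgi and Stampacchia \cite{Stampacchia}.

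\section{Gradient of Clique Expansion and its Properties}

\subsection{Basic Properties}

Fix $e\in E$ and $y\in\R^N$, and write $F:=f_{e,q}(y)$ and $d_{ij}:=y_i-y_j$. By a \emph{pair} we mean an ordered pair $(i,j)\in e\times e$ with $d_{ij}>0$. Let $\bm1_i$ be the $i$-th unit vector and $\bm1:=(1,\ldots,1)$. The gradient of $f_{e,q}^p/p$ at $y$ is
\begin{equation}\label{grad}
\sum_{\text{pairs}}c_{ij}(\bm1_i-\bm1_j),\qquad c_{ij}:=F^{p-q}d_{ij}^{q-1}.
\end{equation}
If $F>0$, then $\sum_{\text{pairs}}(d_{ij}/F)^q=1$. If there are $n$ pairs, H\"older's inequality gives
\begin{equation}\label{flux}
\sum_{\text{pairs}}c_{ij}\le n^{1/q}F^{p-1}\le n^{p/q}f_e(y)^{p-1}.
\end{equation}
On the other hand, the elements of $\partial\varphi(x)$ are the sums $\sum_ew(e)\eta_e$, where $\eta_e$ is a convex combination of the vectors
\begin{equation}\label{sub}
f_e(x)^{p-1}(\bm1_a-\bm1_b),\qquad a,b\in e,\quad x_a-x_b=f_e(x)
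\end{equation}
(see \cite{IU}). Hence the resolvents and the semigroups preserve $\sum_ix_i$. They also commute with $x\mapsto\bm1-x$.

Truncating the coordinates to $[0,1]$ increases neither $\varphi$ nor $\varphi_q$. Therefore the resolvents, being minimizers, map $[0,1]^N$ into itself. So do the semigroups, by the exponential formula \cite{Brezis}.

\subsection{Comparison Inequality}

For $0<\eps\le1/(2p)$ and $y\in[0,1]^N$, define
\[
h(t):=\frac{\ee^{\eps t}-1}{\eps},\qquad \chi_i:=h'(y_i)^{p-1},\qquad \alpha:=\frac{p-1}{12p}.
\]
Functions and products of vectors are understood coordinatewise. We have $1\le h'\le2$ and $0\le h(t)-t\le\eps$ on $[0,1]$, and
\begin{equation}\label{chi}
0\le\chi_i-1\le2p\eps,\qquad |\chi_i-h'(y_i)|\le2|p-2|\eps .
\end{equation}
The following lemma shows that the convexity of $h$ pays for the whole smoothing error. No weight appears in its assumptions.

\begin{Le}\label{edge}
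There is $c_0=c_0(p)\in(0,1/(2p)]$ with the following property. Let $\eps,\mu,\ell>0$ satisfy
\begin{equation}\label{par}
\eps\le c_0,\qquad 1+\mu+\ell\le c_0q,\qquad \mu\ell\le c_0\eps q .
\end{equation}
Let $x,y\in[0,1]^N$, and let $u$ differ from $h(y)-x$ by a multiple of $\bm1$. Suppose that $z\in(0,\infty)^N$ satisfies
\begin{gather}
z_i>z_j\ \Longrightarrow\ \log(z_i/z_j)\le\mu(u_i-u_j),\label{Ha}\\
\sum_{j\in e,\ z_j\ne z_i}\ee^{-\alpha q|u_i-u_j|}\le\ee^\ell-1\qquad\forall e\in E,\ \forall i\in e.\label{Hb}
\end{gather}
Then $D\varphi_q(y)\cdot(\chi z)\ge\eta\cdot z$ for every $\eta\in\partial\varphi(x)$.
\end{Le}

\begin{proof}
We take $c_0\le\min\{1/12,1/(2p)\}$; the constants $C$ below do not depend on $c_0$. Fix $e$ and $(a,b)$ as in \eqref{sub}, and put $X:=f_e(x)$, $f:=f_e(y)$, $Y:=f_e(h(y))$. It suffices to show
\begin{equation}\label{goal0}
\sum_{\text{pairs}}c_{ij}(\chi_iz_i-\chi_jz_j)\ge X^{p-1}(z_a-z_b).
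\end{equation}
If $f=0$, then $u_a\le u_b$, so $z_a\le z_b$ by \eqref{Ha} and \eqref{goal0} holds. Let $f>0$. Put $\td_{ij}:=h(y_i)-h(y_j)$ for all $i,j\in e$. For pairs, put
\[
\tc_{ij}:=c_{ij}\Big(\frac{\td_{ij}}{d_{ij}}\Big)^{p-1}=\td_{ij}^{\,p-1}\Big(\frac{d_{ij}}F\Big)^{q-p},
\qquad
\Gamma:=\sum_{\text{pairs}}c_{ij}d_{ij}(z_i+z_j).
\]
Note that $c_{ij}\le\tc_{ij}\le2c_{ij}$.

\emph{Step 1: the gain from $h$.} For a pair and $t:=\eps d_{ij}\le1$, we have
\[
\frac{h'(y_i)d_{ij}}{\td_{ij}}=\frac t{1-\ee^{-t}}\ge\ee^{t/3},\qquad
\frac{h'(y_j)d_{ij}}{\td_{ij}}=\frac t{\ee^t-1}\le\ee^{-t/2}.
\]
Raising these to the power $p-1$, we see that the left side of \eqref{goal0} is at least $\sum\tc_{ij}(z_i-z_j)+(p-1)\eps\Gamma/6$. By \eqref{par}, the lemma follows with a small $c_0$ once we prove
\begin{equation}\label{goal}
\sum_{\text{pairs}}\tc_{ij}(z_i-z_j)\ge X^{p-1}(z_a-z_b)-C\frac{\mu\ell}q\Gamma .
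\end{equation}

\emph{Step 2: replacing $(i,j)$ with $(a,b)$.} We have
\begin{equation}\label{point}
z_i-z_j\ge z_a-z_b-\zeta_{ij},\qquad \zeta_{ij}:=(z_a-z_i)_++(z_j-z_b)_+ ,
\end{equation}
and we claim that
\begin{equation}\label{entropy}
\sum_{\text{pairs}}\tc_{ij}\zeta_{ij}\le C\frac{\mu\ell}q\Gamma .
\end{equation}
Fix $j$ and consider the pairs $(i,j)$ with $z_i<z_a$. Since $x_a\ge x_i$, we get $0<u_a-u_i\le\td_{ai}$. Hence $(a,j)$ is a pair and $d_{ij}=d_{aj}\ee^{-t}$ with some $t>0$. Moreover,
\[
u_a-u_i\le2(d_{aj}-d_{ij})\le2td_{aj}\le2t .
\]
From \eqref{Ha} and $z_a-z_i\le z_a\log(z_a/z_i)$, we obtain
\begin{equation}\label{one}
d_{ij}^{q-1}(z_a-z_i)\le2\mu t\,\ee^{(2\mu+1)t}d_{ij}^q\min\{z_a,z_i\}.
\end{equation}
If $t\le4\ell/q$, then $(2\mu+1)t\le1$, and the right side is at most $C(\mu\ell/q)d_{ij}^qz_i$. If $t>4\ell/q$, we use $2\mu+1\le q/4$ to bound it by
\[
2\mu t\,\ee^{-3qt/4}d_{aj}^qz_a\le\frac{8\mu}q\ee^{-\ell}\ee^{-q(u_a-u_i)/8}d_{aj}^qz_a .
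\]
By \eqref{Hb} and $\alpha<1/8$, the sum of the latter terms over $i$ is at most $8(\mu\ell/q)d_{aj}^qz_a$. Summing over $j$ and multiplying by $2F^{p-q}$, we obtain the part of \eqref{entropy} involving $a$.

For the other part, fix $i$ and consider the pairs $(i,j)$ with $z_j>z_b$. Then $0<u_j-u_b\le\td_{jb}$ and $d_{ij}=d_{ib}\ee^{-t}$ with $t>0$. Inequality \eqref{one} holds with $z_j-z_b$ on the left and $\min\{z_b,z_j\}$ on the right, and the rest is unchanged.

\emph{Step 3: the case $z_a\ge z_b$.} If $z_a=z_b$, then \eqref{point} and \eqref{entropy} give \eqref{goal}. If $z_a>z_b$, then $u_a>u_b$ and so $Y>X$. The numbers $Y/f$ and $\td_{ij}/d_{ij}$ are the means of $h'$ over an interval of length $f$ and over a subinterval of length $d_{ij}$. Under affine parametrizations, corresponding points of these intervals are at distance at most $f-d_{ij}\le\log(f/d_{ij})$. Hence
\[
Y/\td_{ij}\le(f/d_{ij})^{1+\eps}\le(F/d_{ij})^{1+\eps}.
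\]
Since $(1+\eps)(p-1)\le p$, this gives $\tc_{ij}\ge Y^{p-1}(d_{ij}/F)^q$. Thus $\sum\tc_{ij}\ge X^{p-1}$, and \eqref{goal} again follows from \eqref{point} and \eqref{entropy}.

\emph{Step 4: the case $z_a<z_b$.} Let $\mathcal B$ be the set of pairs with $z_i<z_j$. The other pairs contribute nonnegative terms to \eqref{goal}, so we may assume $\mathcal B\ne\emptyset$. We have
\begin{equation}\label{bad}
u_j-u_i\le X-\td_{ij}\qquad\forall i,j\in e,
\end{equation}
and the left side is positive on $\mathcal B$. Let $(o,o')$ maximize $\td$ on $\mathcal B$. For $(i,j)\in\mathcal B$, put $L:=X+Y-2\td_{ij}$. Then
\[
2\td_{ij}\le\td_{ij}+\td_{oo'}=\td_{oj}+\td_{io'}.
\]
Bounding one term on the right by $Y$ and the other by \eqref{bad}, we get $u_j-u_o\le L$ and $u_o-u_i<u_{o'}-u_i\le L$. Also $0<u_j-u_i\le L$. Hence $u_i,u_j,u_o$ lie in an interval of length $L$. Since $X,f\le1$ and $Y-\td_{ij}\le2(f-d_{ij})$,
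\[
Q_{ij}:=\frac{\td_{ij}}X\cdot\frac{d_{ij}}F\le\ee^{-(X-\td_{ij})-(f-d_{ij})}\le\ee^{-L/2}.
\]
We can write $\{i,j\}=\{l,l'\}$ with $z_l\ne z_o$. Then $z_{l'}\ne z_l$ and
\[
Q_{ij}^{4\alpha q}\le\ee^{-\alpha q|u_l-u_o|}\ee^{-\alpha q|u_{l'}-u_l|}.
\]
Applying \eqref{Hb} twice yields $\sum_{\mathcal B}Q_{ij}^{4\alpha q}\le\ee^{2\ell}$.

Put $p_1:=(p-1)/2$ and $\kappa:=(p+p_1)/q<1$. Since $p_1/\kappa\ge4\alpha q$ and $Q_{ij}\le1$, H\"older's inequality gives
\[
\sum_{\mathcal B}\tc_{ij}\Big(\frac X{\td_{ij}}\Big)^{p_1}
=X^{p-1}\sum_{\mathcal B}Q_{ij}^{p_1}\Big(\frac{d_{ij}}F\Big)^{q(1-\kappa)}
\le X^{p-1}\ee^{2\ell\kappa}.
\]
Let $\mathcal B_1\subset\mathcal B$ consist of the pairs with $(X/\td_{ij})^{p_1}\ge\ee^{2\ell\kappa}$. Then $\sum_{\mathcal B_1}\tc_{ij}\le X^{p-1}$. By \eqref{point} and \eqref{entropy}, these pairs contribute at least $X^{p-1}(z_a-z_b)-C(\mu\ell/q)\Gamma$.

On $\mathcal B\setminus\mathcal B_1$ we have $X/\td_{ij}\le1+C\ell/q$. By \eqref{Ha} and \eqref{bad},
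\[
z_j-z_i\le\mu z_j(X-\td_{ij})\le C(\mu\ell/q)d_{ij}z_j .
\]
These pairs contribute at least $-C(\mu\ell/q)\Gamma$, and \eqref{goal} is proved.
\end{proof}

\subsection{Construction of Test Vectors}

Let $\theta,\gamma,\mu>0$ and $K\ge1$. Put
\[
g:=\frac\gamma{\alpha q},\qquad
\beta_i:=\theta+\frac{\log N}{\alpha q}+g(K+1-i)_+\quad(1\le i\le N),
\]
and define
\[
P:=\Big\{v\in\R^N;\ \sum_{i\in I}v_i\le\beta_1+\cdots+\beta_{\#I}\quad\forall I\subset V\Big\}.
\]
For $u\in\R^N$, let $v$ be its Euclidean projection onto $P$, and set
\begin{equation}\label{test}
\xi:=u-v,\qquad z:=\ee^{\mu\xi},\qquad
\Psi(u):=\sum_i\psi(\xi_i),\qquad \psi(t):=\int_0^t(\ee^{\mu\tau}-1)\,d\tau .
\end{equation}

\begin{Le}\label{proj}
\begin{enumerate}
\item[(i)] We have $\xi_i\ge\max\{0,u_i-\beta_1\}$, and $\xi_i>0$ implies $u_i>\theta$. Moreover, \eqref{Ha} holds.
\item[(ii)] The function $\Psi$ is of class $C^1$, and $D\Psi(u)=z-\bm1$.
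\item[(iii)] If at most $K$ coordinates of $u$ exceed $\theta$, then for every $i\in V$,
\[
\sum_{j\in V,\ z_j\ne z_i}\ee^{-\alpha q|u_i-u_j|}\le\sigma(\gamma):=\Big(3+\frac4\gamma\Big)\ee^{-\gamma}.
\]
\end{enumerate}
\end{Le}

\begin{proof}
The point $v$ maximizes $v'\mapsto\xi\cdot v'$ on $P$. Since $P$ is stable under decreasing a coordinate, $\xi\ge0$. Also $v_i\le\beta_1$. We can write
\begin{equation}\label{layer}
\xi\cdot v'=\int_0^\infty\sum_{\xi_i>t}v'_i\,dt .
\end{equation}
Take for $v'\in P$ the permutation of $\beta$ ordered like $\xi$. We see that every set $I=\{i;\ \xi_i>t\}$ with $t\ge0$ is \emph{tight}, that is, $\sum_Iv_i=\beta_1+\cdots+\beta_k$ with $k=\#I$. Comparing $I$ with its subsets and supersets, we get
\begin{equation}\label{tight}
\max_Jv\ge\frac1l\sum_{n=k-l+1}^k\beta_n\quad(J\subset I),\qquad
\min_Jv\le\frac1l\sum_{n=k+1}^{k+l}\beta_n\quad(J\subset V\setminus I),
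\end{equation}
where $l=\#J\ge1$. In particular, $v_i\ge\beta_k>\theta$ for $i\in I$, and $\xi_i>\xi_j$ implies $v_i\ge v_j$. This proves (i).

The vector $z-\bm1\ge0$ has the same superlevel sets as $\xi$. By \eqref{layer} with $z-\bm1$ in place of $\xi$, we have $(z-\bm1)\cdot(v'-v)\le0$ for $v'\in P$. If $u'=v'+\xi'$ is the decomposition of another point, the convexity of $\psi$ gives
\[
\Psi(u')-\Psi(u)\ge(z-\bm1)\cdot(\xi'-\xi)\ge(z-\bm1)\cdot(u'-u).
\]
Since $z$ is continuous in $u$, (ii) follows.

For (iii), let $U:=\{j;\ u_j>\theta\}$. The sets $I$ above are contained in $U$, so $k\le K$. Fix $i$, and recall that $|u_i-u_j|\ge|v_i-v_j|$ if $\xi_i\ne\xi_j$.

First take $I=\{j;\ \xi_j>\xi_i\}$, if it is nonempty. By \eqref{tight}, $v_i\le\beta_k-g$, and the $l$-th smallest value of $v$ on $I$ is at least $\beta_k+g(l-1)/2$.

Next, if $\xi_i>0$, take $I=\{j;\ \xi_j\ge\xi_i\}$. Then $v_i\ge\beta_k$. The $l$-th largest value of $v$ on $U\setminus I$ is at most $\beta_k-g(l+1)/2$, because $k+l\le K$. For $j\notin U$, we have $u_i-u_j\ge\beta_k-\theta\ge g+(\log N)/(\alpha q)$.

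Therefore the sum in (iii) is at most $\ee^{-\gamma}+2\sum_{l\ge1}\ee^{-\gamma(l+1)/2}\le\sigma(\gamma)$.
\end{proof}

\section{Upper Bound of Error}

\begin{Th}\label{upper}
Let $p>1$, $q\ge2$, $N\ge4$ and $3\le r\le N$. Let $G$ be a weighted hypergraph with $N$ vertices and rank at most $r$. Then for all $x_0\in[0,1]^N$ and $\lambda,T>0$,
\begin{align*}
\|R^\lambda_qx_0-R^\lambda x_0\|_\infty&\le C\omega,\\
\sup_{0\le t\le T}\|S_q(t)x_0-S(t)x_0\|_\infty&\le C(1+|p-2|d_GT)\,\omega .
\end{align*}
\end{Th}

We treat both problems together. For the resolvent, let $x:=R^\lambda x_0$, $y:=R^\lambda_qx_0$ and $\Lambda:=1$. For the heat equation, let $x:=S(t)x_0$, $y:=S_q(t)x_0$ and $\Lambda:=1+|p-2|d_GT$.

Put $\delta:=y-x$, so that $\sum_i\delta_i=0$. Let $\Theta(K)$ be the least nonnegative number which is exceeded by at most $K$ coordinates of $\delta$ (at each $t\in[0,T]$, for the heat equation). Then $\Theta\le1$ and $\Theta(N)=0$. If $K<1$, then $\delta_i\le\Theta(K)$ for every $i$.

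\begin{Pro}\label{step}
Let $q\ge\log r$, $1\le K\le N$, $1/2\le K'\le K$ and $\gamma>0$. Put $\ell:=\log(1+\min\{r,\sigma(\gamma)\})$ and $H:=\log(2N/K')$. Then
\[
\Theta(K')\le\Theta(K)+C\Lambda\bigg(\frac{\gamma K+\log N}q+\sqrt{\frac{\ell H}q}\bigg).
\]
\end{Pro}

\begin{proof}
Set $\eps:=\sqrt{\ell H/q}$ and $\mu:=c_0\min\{q/3,\eps q/\ell\}$. Note that $\log2\le H\le2\log N$. If $\eps>c_0$ or $1+\ell>2c_0q/3$, the assertion follows from $\Theta\le1$. Hence we may assume \eqref{par}. Take $\theta:=\Theta(K)+5p\eps$ in Section 2.3.

For the resolvent, let $u:=h(y)-x$. Since $\delta_i\le u_i\le\delta_i+\eps$, at most $K$ coordinates of $u$ exceed $\theta$. By Lemma \ref{proj}, the vector $z$ of \eqref{test} satisfies \eqref{Ha} and \eqref{Hb}; the sum in \eqref{Hb} is also trivially at most $r$. Lemma \ref{edge} yields $(x_0-y)\cdot(\chi z)\ge(x_0-x)\cdot z$. By \eqref{chi}, it follows that $\delta\cdot z\le2p\eps\sum_iz_i$. As $\sum_i\delta_i=0$, this means
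\[
\sum_i(z_i-1)(\delta_i-2p\eps)\le2p\eps N .
\]
If $z_i>1$, then $\delta_i>\theta-\eps\ge4p\eps$. Hence $\sum_iz_i\le2N$, and Lemma \ref{proj} (i) gives
\begin{equation}\label{exp1}
\sum_i\ee^{\mu(\delta_i-\beta_1)}\le2N .
\end{equation}

For the heat equation, \eqref{flux} and $q\ge\log r$ give $\|y'\|_\infty\le\ee^{2p}d_G$. Put $B:=2\ee^{2p}|p-2|d_G$ and $u(t):=h(y(t))-x(t)-\eps Bt\bm1$. Again at most $K$ coordinates of $u(t)$ exceed $\theta$. By Lemma \ref{proj}, \eqref{chi} and Lemma \ref{edge}, for a.e.\ $t$,
\[
\frac d{dt}\Big(\Psi(u)+\sum_iu_i\Big)=z\cdot u'\le y'\cdot(\chi z)-x'\cdot z\le0 .
\]
Initially $0\le u_i\le\eps$, so $u(0)\in P$ and $\Psi(u(0))=0$. Moreover, $\sum_iu_i(t)\ge-\eps BTN$. Hence $\Psi(u(t))\le\eps'N$, where $\eps':=(1+BT)\eps$.

Since $\psi$ is convex and nonnegative on $\R$, we have $\psi(\tau)\ge\eps'(\ee^{\mu(\tau-\eps')}-1)$. Together with $\xi_i\ge\delta_i-\eps'-\beta_1$, this gives
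\begin{equation}\label{exp2}
\sum_i\ee^{\mu(\delta_i(t)-\beta_1-2\eps')}\le2N\qquad\forall t\in[0,T].
\end{equation}

By \eqref{exp1} or \eqref{exp2}, we obtain $\Theta(K')\le\beta_1+C\Lambda\eps+H/\mu$. Finally,
\[
\beta_1=\Theta(K)+5p\eps+\frac{\gamma K+\log N}{\alpha q},\qquad
\frac H\mu\le C\Big(\frac Hq+\eps\Big),
\]
and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By the symmetry $x\mapsto\bm1-x$, it is enough to show $\Theta(K)\le C\Lambda\omega$ for some $K<1$. We may assume $\omega<1/2$. Then $q\ge\log r$, since otherwise $\rho\ge\sqrt r$ and $\omega\ge1/2$.

If $\rho\le1$, put $K_1:=N$. If $\rho>1$, put $K_1:=\max\{1/2,N/\rho^2\}$ and apply Proposition \ref{step} with $(K,K',\gamma)=(N,K_1,1/\rho)$. Here
\[
\frac{\gamma N}q=q^{-1/2}\le\omega,\qquad
\frac{\log N}q=\frac{\log\rho+\log\sqrt q}q\le C\omega,
\]
while $\sigma(\gamma)\le7\rho$ and $H\le\log(2\rho^2)$. Thus $\Theta(K_1)\le C\Lambda\omega$ in both cases, and we may assume $K_1\ge1$.

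Let $M:=\max\{N,\sqrt q\}$ and $K_{j+1}:=K_j/2$. As long as $K_j\ge1$, we apply Proposition \ref{step} to $(K_j,K_{j+1})$ with $\gamma_j:=3\log(4M/K_j)$. Then $\ell\le7(K_j/4M)^3$ and $H\le4M/K_j$, so that $\sqrt{\ell H/q}\le K_j/q$. Summing over $j$, we reach some $K<1$ with
\[
\Theta(K)\le\Theta(K_1)+C\Lambda\Big(\frac{K_1}q\log\frac{4M}{K_1}+\frac{\log N\log(2K_1)}q\Big).
\]
If $\rho\le1$, the bracket is at most $C(N/q)\log(4/\rho)$. If $\rho>1$, then $K_1=\sqrt q/\rho=q/N$, so $N\le q$. The bracket is then at most
\[
\frac{\log(4\rho^2)}{\rho\sqrt q}+\frac{\log^2(2q)}q\le Cq^{-1/2}.
\]
In both cases it is bounded by $C\omega$.
\end{proof}

\section{Optimality of Error Estimate}

\begin{Th}\label{lower}
Let $p>1$, $q\ge2$, $N\ge4$ and $3\le r\le N$. There exist a hypergraph $G$ with $N$ vertices, rank at most $r$, weights in $\{1/2,1\}$ and $d_G\le r$, and a vector $x_0\in\{0,1\}^N$, such that
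\[
\|R^{1/8}_qx_0-R^{1/8}x_0\|_\infty\ge c\,\omega,\qquad
\sup_{0\le t\le1/8}\|S_q(t)x_0-S(t)x_0\|_\infty\ge c\,\omega .
\]
\end{Th}

\subsection{Definition of Extremal Hypergraphs}

Let $s,A,m$ be positive integers. Take a rooted tree with levels $0,\ldots,m$. A node of level $k<m$ has two children if $A$ divides $k+1$, and one child otherwise. The number of nodes of level $k$ is $n_k=2^{\lfloor k/A\rfloor}$, and
\[
M_k:=n_0+\cdots+n_k\le2An_k .
\]
We place at each node $s$ \emph{hot} vertices, and a \emph{cold} partner $\bar v$ for each hot vertex $v$. The hyperedges are as follows.
\begin{itemize}
\item Let $v$ be hot and of level $k<m$. For each child of its node, take the hyperedge formed by $v$, $\bar v$ and the $s$ hot vertices of that child. Its weight is the reciprocal of the number of children.
\item If $v$ is hot and of level $m$, take $\{v,\bar v\}$ with weight $1$.
\end{itemize}
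This hypergraph has $2sM_m$ vertices, rank $s+2$ and $d_G\le s+1$. We add isolated vertices to reach $N$. Let $x_0$ be $1$ on the hot vertices and $0$ elsewhere, and let $\lambda=T=1/8$.

In the original problem, each hot vertex exchanges heat only with its partner. Indeed, \eqref{sub} with $(a,b)=(v,\bar v)$ shows that $x$ equals $(1+\vartheta)/2$ on the hot vertices and $(1-\vartheta)/2$ on the cold ones. Here $\vartheta+2\lambda\vartheta^{p-1}=1$ for the resolvent, and $\vartheta'=-2\vartheta^{p-1}$, $\vartheta(0)=1$ for the heat equation. In both cases $3/4\le\vartheta\le1$.

In the clique expansion, a part of this heat is taken from the next level. By uniqueness and symmetry, $y$ has one value $a_k$ on the hot vertices of level $k$, and one value $b_k$ on the cold ones. Put $g_k:=a_k-a_{k+1}$.

For a hyperedge attached to $v$ of level $k$, consider the gradient of $f_{e,q}^p/p$ at $y$. Denote its component at $\bar v$ by $-\Phi_k$, and the sum of its components at the child by $J_k$, with $J_m:=0$. Its component at $v$ is then $\Phi_k-J_k$. Consequently,
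\begin{equation}\label{balance}
\sum_{\text{hot, level}\le k}\partial_i\varphi_q(y)=s\Big(\sum_{j\le k}n_j\Phi_j-n_kJ_k\Big),\qquad
\sum_{\text{level}\le k}\partial_i\varphi_q(y)=-sn_kJ_k .
\end{equation}

\subsection{Estimate from Below}

Let $\Delta$ denote either of the two errors in Theorem \ref{lower}. Suppose that $\Delta\le1/16$ and $k<m$. Then $d:=a_k-b_k$ and $d':=a_{k+1}-b_k$ belong to $[5/8,1]$, and $|g_k|\le1/8$. Hence
\begin{gather*}
F^q=d^q+s(d')^q+s|g_k|^q\le d^q+2s(d')^q,\\
J_k=sF^{p-q}\big((d')^{q-1}-|g_k|^{q-2}g_k\big)\ge2^{-p-1}s(d'/F)^q .
\end{gather*}
Since $d/d'\le\ee^{2(g_k)_+}$, we obtain
\begin{equation}\label{J}
J_k\ge\frac{2^{-p-1}}{2+s^{-1}\ee^{2q(g_k)_+}} .
\end{equation}
Each hyperedge has at most $3s$ pairs, so \eqref{flux} gives, for all $k\le m$,
\begin{equation}\label{Phi}
\Phi_k\le(3s)^{p/q}(\vartheta+2\Delta)^{p-1}.
\end{equation}

\begin{Le}\label{chain}
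There is $c_1=c_1(p)\in(0,2^{-p-7}]$ with the following property. If $g>0$ satisfies
\[
\zeta:=s\ee^{-2qg}\le\frac13,\qquad Amg\le c_1\zeta,
\]
then $\Delta\ge mg/4$, both for the resolvent and for the heat equation.
\end{Le}

\begin{proof}
Suppose that $\Delta<mg/4$. Then $\Delta\le1/16$. Since $(3s)^{1/q}\le\ee^{2g}$, \eqref{Phi} yields $\Phi_j\le\vartheta^{p-1}+Cmg$. Put
\[
U_k:=\sum_{j\le k}n_j\Big(a_j-\frac{1+\vartheta}2\Big),\qquad
W_k:=n_kJ_k+\sum_{j\le k}n_j(\vartheta^{p-1}-\Phi_j).
\]
We have $|U_k|\le\Delta M_k$. By \eqref{balance}, $U_k=W_k/8$ for the resolvent and $U_k'=W_k$ for the heat equation. If $k<m$ and $g_k\le g$, then \eqref{J} gives $J_k\ge2^{-p-2}\zeta$. For small $c_1$, we therefore have
\begin{equation}\label{W}
g_k\le g\ \Longrightarrow\ W_k\ge M_k\big(2^{-p-3}\zeta/A-Cmg\big)>8mgM_k .
\end{equation}
For the resolvent, this forces $g_k>g$ for all $k<m$. Then $mg<a_0-a_m\le2\Delta$, a contradiction.

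For the heat equation, we use a barrier. Let $\bar\jmath:=M_m^{-1}\sum_jjn_j$. It belongs to $[m/2,m]$, because $n_j$ is nondecreasing. Choose $\Delta'\in(\Delta,mg/4)$ and define
\[
Z_k(t):=U_k(t)-\sum_{j\le k}n_j\big(8tg(\bar\jmath-j)-\Delta'\big),\qquad Z_{-1}:=0 .
\]
Then $Z_k(0)>0$ for $0\le k\le m$, and $Z_m=U_m+\Delta'M_m>0$ on $[0,1/8]$.

Suppose that some $Z_k$ with $0\le k<m$ vanishes on $[0,1/8]$. Take the first time at which this happens for any such $k$. At that time,
\[
g_k=\frac{U_k-U_{k-1}}{n_k}-\frac{U_{k+1}-U_k}{n_{k+1}}
=8tg-\frac{Z_{k-1}}{n_k}-\frac{Z_{k+1}}{n_{k+1}}\le g,
\]
where $U_{-1}:=0$. By \eqref{W}, $Z_k'\ge W_k-8mgM_k>0$, which is impossible at a first zero.

Hence $Z_0(1/8)>0$. This gives $\Delta\ge U_0(1/8)>g\bar\jmath-\Delta'>mg/4$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $q_0:=9/c_1$.

\emph{Case 1: $q<q_0$.} Take $s=m=1$ and $A=2$, which uses four vertices. If $\Delta\le1/16$, then $J_0\ge c$ by \eqref{J}. By the second identity of \eqref{balance}, the errors at the two vertices of level $0$ add up to $J_0/8$ for the resolvent. For the heat equation at time $1/8$, they add up to $\int_0^{1/8}J_0\,dt$. Thus $\Delta\ge c\ge c\,\omega$.

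\emph{Case 2: $q\ge q_0$ and $\rho\le16$.} Take $s=1$ and
\begin{gather*}
m:=\min\big\{\lfloor N/2\rfloor-1,\ \lfloor\sqrt{c_1q}/3\rfloor\big\}\ge1,\qquad A:=m+1,\\
\zeta:=\frac m{\sqrt{c_1q}}\le\frac13,\qquad g:=\frac1{2q}\log\frac1\zeta .
\end{gather*}
This uses $2(m+1)\le N$ vertices, and $Amg\le c_1\zeta^2\log(1/\zeta)\le c_1\zeta$. We have $m\ge cN$, because $N\le16\sqrt q$. Moreover, $\log(1/\zeta)\ge\max\{\log3,\log(\sqrt{c_1}/\rho)\}$. By Lemma \ref{chain},
\[
\Delta\ge c\frac Nq\Big(1+\big(\log(1/\rho)\big)_+\Big)\ge c\,\omega .
\]

\emph{Case 3: $q\ge q_0$ and $\rho>16$.} Take
\begin{align*}
s&:=\big\lfloor\min\{r-2,\ \sqrt\rho/2,\ \ee^{c_1q/3}\}\big\rfloor,& g&:=\frac{\log(3s)}{2q}\le\frac{c_1}3,\\
L&:=\big\lfloor\min\{\log_2(\sqrt\rho/2),\ c_1/(3g)\}\big\rfloor,& A&:=\big\lfloor\sqrt{c_1/(3Lg)}\big\rfloor,
\end{align*}
and $m:=AL$. The integers $s,L,A$ are positive, $\zeta=1/3$, and $Amg=A^2Lg\le c_1/3$. Since $A\le\sqrt q$, the number of vertices used is at most $4sA2^L\le\rho\sqrt q=N$. By Lemma \ref{chain}, $\Delta\ge ALg/4\ge c\sqrt{Lg}$. Finally,
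\[
Lg\ge c\min\{1,g\log\rho\},\qquad
g\ge c\min\Big\{1,\frac{1+\log\min\{r,\rho\}}q\Big\},
\]
so that $\Delta\ge c\,\omega$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main}. They also give the threshold for uniform convergence.

\begin{Co}
Fix $p>1$ and consider a sequence of triples $(N,r,q)$ with $N\ge4$, $3\le r\le N$ and $q\ge2$. The supremum in \eqref{main} tends to zero if and only if
\[
\frac q{\log N\log r}\to\infty .
\]
For $p=2$, the same is true of the supremum of $\|S_q(t)x_0-S(t)x_0\|_\infty$ over the same $G$ and $x_0$ and all $t\ge0$.
\end{Co}

\begin{proof}
We always have $\omega\le C\sqrt{\log N\log r/q}$, which gives the sufficiency. Suppose that $q/(\log N\log r)$ is bounded along a subsequence. If $N$ is bounded along a further subsequence, then so is $q$, and $\omega$ stays away from zero there. Otherwise $\rho\ge\sqrt N$ eventually, and then $\omega\ge\min\{1,\frac12\sqrt{\log N\log r/q}\}$.
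\end{proof}

\begin{Rem}
The equations in \cite{FIU} also allow controlled vertices and an external force. Theorem \ref{lower} applies to that setting, since we may add one isolated vertex with zero control and take zero force. Theorem \ref{upper} is proved only without controls and force. We do not know whether its factor $1+|p-2|d_GT$ can be removed for $p\ne2$.
\end{Rem}

\appendix
\section{Other Consequences of the Examples}

We first show that, for rank $3$ and $q\le N^2$, the loss is not peculiar to the $\ell^q$-norm. Let $\phi_2:\R^2\to\R$ and $\phi_3:\R^3\to\R$ be convex $C^1$ functions which are symmetric in their variables and invariant under adding a common constant to them. For a hypergraph of rank at most $3$, put
\[
\tilde\varphi(x):=\sum_{e\in E}w(e)\phi_{\#e}(x|_e),\qquad
\tilde R:=(\mathrm{id}+D\tilde\varphi/8)^{-1}.
\]

\begin{Th}\label{other}
Let $p>1$, $N\ge4$ and $2\le q\le N^2$. Suppose that $D\phi_3$ is $q$-Lipschitz on $[-1,2]^3$. Then there exist a hypergraph with $N$ vertices and rank $3$, and $x_0\in\{0,1\}^N$, such that
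\[
\|\tilde Rx_0-R^{1/8}x_0\|_\infty\ge c\,\omega(N,3,q).
\]
\end{Th}

\begin{proof}
Put $q_1:=\max\{q,q_0\}$. Take the hypergraph from Case 2 or 3 in the proof of Theorem \ref{lower} for the triple $(N,3,q_1)$. Then $s=1$ and $Am\le c_1q_1$. Also $m/q_1\ge c\,\omega(N,3,q)$: this follows from $m\ge1$ if $q<q_0$, and from $\rho\ge1$ and the choice of $m$ otherwise.

Define $\Delta,a_k,b_k,g_k,\Phi_k,J_k$ as before, using $\tilde\varphi$. The identities \eqref{balance} remain valid. We may assume $\Delta\le m/q_1\le c_1$.

The equation at a cold vertex is $b_k=\Phi_k/8$, while $(1-\vartheta)/2=\vartheta^{p-1}/8$. Hence $\Phi_k\ge2^{1-p}-8\Delta\ge2^{-p}$. The second identity of \eqref{balance} gives $n_kJ_k/8\le2M_k\Delta$, so that $J_k\le32c_1\le2^{-p-2}$. Thus for $k<m$,
\[
(\partial_1\phi_3-\partial_2\phi_3)(a_k,a_{k+1},b_k)=\Phi_k-2J_k\ge2^{-p-1}.
\]
Compare the gradients at this point and at the point with the first two coordinates exchanged. By symmetry, monotonicity and the Lipschitz bound, the left side is at most $q_1(g_k)_+$. Therefore $2\Delta\ge\sum_{k<m}g_k\ge2^{-p-1}m/q_1$.
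\end{proof}

Finally, we return to the Euclidean estimate \eqref{old} with $p=2$. Since $f_e(x)^2\le2\sum_{i\in e}x_i^2$, one can take $\kappa_{G,2}=2d_G$. For $\lambda=1/8$, rank $3$ and $d_G\le2$, the right side of \eqref{old} is then at most $C\|x_0\|^2/q$. This order is attained.

\begin{Pro}
Let $p=2$ and $q\ge2$. For the example of Section 4.1 with $s=1$, $m=\lceil\sqrt q\,\rceil$ and $A=m+1$,
\[
\|R^{1/8}_qx_0-R^{1/8}x_0\|^2\ge c\,\|x_0\|^2/q .
\]
\end{Pro}

\begin{proof}
Since $\|x_0\|^2=m+1$, we have to show $\|\delta\|^2\ge cq^{-1/2}$. We may assume $\Delta\le1/16$.

If $g_k\le1/q$ for some $k<m$, then $J_k\ge c$ by \eqref{J}. By \eqref{balance}, the errors at the $2(k+1)$ vertices of level at most $k$ add up to $J_k/8$. Hence $\|\delta\|^2\ge c/m$.

Otherwise the errors at consecutive hot vertices decrease by more than $1/q$. Hence $\|\delta\|^2\ge m^3/(12q^2)$. Both bounds are at least $cq^{-1/2}$.
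\end{proof}

\begin{thebibliography}{00}

\bibitem{Ameranis}
K. Ameranis; A. Chen; A. DePavia; L. Orecchia; E. Tani,
Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians, preprint (2023), arXiv:2307.11042.

\bibitem{Brezis}
H. Br\'ezis,
Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

\bibitem{CSM}
R. Cominetti; J. San Mart\'in,
Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Programming 67 (1994), 169--187.

\bibitem{CIL}
M.G. Crandall; H. Ishii; P.-L. Lions,
User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{DI}
P. Dupuis; H. Ishii,
On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991), 31--62.

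\bibitem{Fujishige}
S. Fujishige, Submodular Functions and Optimization, 2nd ed., Elsevier, Amsterdam, 2005.

\bibitem{FIU}
T. Fukao; M. Ikeda; S. Uchida,
Optimal control problem of evolution equation governed by hypergraph Laplacian, preprint (2024), arXiv:2409.00370.

\bibitem{Hein}
M. Hein; S. Setzer; L. Jost; S.S. Rangapuram,
The total variation on hypergraphs -- learning on hypergraphs revisited, Adv. Neural Inf. Process. Syst. 26 (2013), arXiv:1312.5179.

\bibitem{IU}
M. Ikeda; S. Uchida,
Nonlinear evolution equation associated with hypergraph Laplacian, Math. Methods Appl. Sci. 46(8) (2023), 9463--9476.

\bibitem{SG}
T. Samakhoana; B. Grimmer,
An elementary proof of the near optimality of LogSumExp smoothing, preprint (2025), arXiv:2512.10825.

\bibitem{Stampacchia}
G. Stampacchia,
Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, Ann. Inst. Fourier 15(1) (1965), 189--257.

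\bibitem{TMIY}
Y. Takai; A. Miyauchi; M. Ikeda; Y. Yoshida,
Hypergraph clustering based on PageRank, Proc. 26th ACM SIGKDD (2020), 1970--1978.

\bibitem{Yoshida}
Y. Yoshida,
Cheeger inequalities for submodular transformations, Proc. ACM-SIAM Sympos. Discrete Algorithms (2019), 2582--2601.

\bibitem{Yoshida2}
Y. Yoshida,
Solving hypergraph Laplacian systems in almost-linear time, preprint (2026), arXiv:2604.27651.

\end{thebibliography}
\end{document}
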